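# A multigrid Hamiltonian method of almost linear complexity for tracking control of the heat equation with discontinuous cost functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multigrid method for optimal control problems with an arbitrary lower semi-continuous control cost and an arbitrary compact set of scalar control values is analysed. The governing model is the linear heat equation on a cube of any dimension, with $L^2$ tracking on the whole space-time cylinder. It is discretised by the implicit Euler scheme and finite differences on $N_{gp}$ grid points. It is proved that $N_{gp}\,\mathrm{polylog}(N_{gp}/\kappa)$ operations suffice to compute an admissible control whose cost is within $\kappa+O(\Delta t^2)$ of the global discrete minimum, together with a certificate of this fact. Exact real operations and pointwise minimisations of the Hamiltonian are counted at unit cost. For convex costs on intervals, the term $O(\Delta t^2)$ is absent. The bound does not depend on the control cost or its weights, and no assumption on the structure of solutions is made. The power of the logarithm is large, and the result is theoretical.

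**Keywords** – Parabolic optimal control problems, discontinuous cost functionals, Pontryagin maximum principle, multigrid methods, computational complexity

**MSC** – 49M05, 49M25, 65K10, 65M55, 65Y20

## 1 Introduction

Multigrid methods are established solvers for optimal control problems with smooth cost functionals and for second-order obstacle problems; see [2, 9]. Much less is known if the control takes values in an arbitrary compact set and its cost $g$ is only lower semi-continuous. Typical examples are finite control sets and the function

$$g(w)=\begin{cases}|w|&\text{if }|w|>s\\0&\text{otherwise,}\end{cases}$$

where $s>0$. Such problems are non-convex and may have no solution.

For tracking problems of this kind governed by the heat equation, Breitenbach and Borzì [3] introduced the sequential quadratic Hamiltonian (SQH) method, which is based on the Pontryagin maximum principle (PMP). They prove that it decreases the cost, and they observe computing times proportional to the number $N_{gp}$ of grid points. They leave open how good the resulting control is when $g$ is discontinuous, and they propose multigrid techniques as a route to fast solvers. For the related proximal gradient method, Natemeyer and Wachsmuth [14] obtain stationarity conditions that are weaker than the PMP. Wachsmuth [19] gives a PMP-based descent method that produces a minimising sequence for an elliptic problem. However, the general bounds for first-order methods grow like a power of the inverse tolerance. They do not give almost linear complexity when the tolerance decreases with the mesh size.

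The purpose of this work is to prove that almost linear complexity and near-global optimality can be achieved together, for every lower semi-continuous cost. We consider the problem and the discretisation of [3] on a cube in $\mathbb R^n$, with control values in $[-M,M]$. For a tolerance $\kappa$, we compute an admissible control $u$ whose discrete cost satisfies

$$J_h(u)\le\min J_h+\kappa+|Q|M^2\Delta t^2,$$

where $Q$ is the space-time cylinder. For convex costs on intervals, the last term is not needed. The method is deterministic and uses $N_{gp}\,\mathrm{polylog}(N_{gp}/\kappa)$ exact real operations and pointwise minimisations of the Hamiltonian. It needs no Tikhonov term, no second-order condition and no information on switching sets.

We are not aware of a published bound of this order, even for convex costs. Standard interior point bounds involve about $N_{gp}^{1/2}$ Newton steps, and hence $N_{gp}^{3/2}$ operations even with an optimal linear solver. The almost linear algorithms in [8] and [5] require small treewidth and a network flow structure, respectively. Our problem has neither property.

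Our scheme is related to the SQH method, but it is not the same. Each grid point has its own quadratic model of the Hamiltonian, with its own weight $\epsilon_z$. Moreover, the optimality system is solved again after each single pointwise update. This resembles the method of Sakawa and Shindo [17], which is set aside in [3] because of its cost. Two results make it affordable. First, a multigrid representation of the solution can be corrected after a pointwise update in polylogarithmic time, however strongly the weights vary. Second, the updates can be scheduled so that only $N_{gp}\,\mathrm{polylog}(N_{gp}/\kappa)$ of them are needed.

Several ingredients have a history. Our coarse-grid operators are Gaussian block-spin transformations as in Bałaban [1], and their decay is proved by the argument of Combes and Thomas [7]. Related localisation results are given in [13, 15]. The smoothing of the Hamiltonian follows the entropic barrier of Bubeck and Eldan [4]. Updating only those weights that have changed appreciably goes back to Karmarkar [11] and is central to [6]. The closest algorithmic precedent is the work of Dong, Lee and Ye [8], who combine this idea with an implicit representation of the iterate on an elimination tree. We replace that tree by a multigrid hierarchy that is local uniformly in the weights, and we give a deterministic recursive schedule for the updates. The last step is sum-up rounding [10, 16].

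Section 2 states the problem and the model of computation. In Section 3, we reduce near-global optimisation to a convexified PMP condition. Section 4 develops the multigrid scheme and its pointwise updates (Theorem 4.1). Section 5 presents the optimisation scheme and the main result, Theorem 5.1; its consequence for the continuous problem is Theorem 5.2. After the conclusion, an appendix supplies two standard estimates.

## 2 Formulation of the optimal control problem

Let $\Omega=(0,a)^n$, $Q=\Omega\times(0,T)$ and $D>0$. We consider the problem

$$\begin{aligned}&\min\ J(u):=\tfrac12\|y-y_d\|_{L^2(Q)}^2+\int_Qf(u)\,dx\,dt,\qquad f(w):=\tfrac\alpha2w^2+\gamma g(w),\\&\text{s.t. }\ y'-D\Delta y=u\ \text{ in }Q,\quad y=0\ \text{ on }\partial\Omega,\quad y(\cdot,0)=y_0,\quad u(x,t)\in K_U .\end{aligned}\tag{1}$$

Here $\alpha,\gamma\ge0$, the function $g\ge0$ is lower semi-continuous, and $K_U\subset[-M,M]$ is non-empty and compact.

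Let $h=a/N$ with $N\ge2$, and let $\Delta t=T/N_t$. The grid

$$Q_h=\{h,\dots,(N-1)h\}^n\times\{\Delta t,\dots,T\}$$

has $N_{gp}$ points, which are denoted by $z$. We equip $X=\mathbb R^{Q_h}$ with the Euclidean product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $(Z_iy)_z$ be the value of $y$ at the grid point preceding $z$ in direction $i$, and zero if there is none. The index $i=0$ refers to time. We set

$$\partial=\frac{I-Z_0}{\Delta t},\qquad-\Delta_h=\frac1{h^2}\sum_{i=1}^n(2I-Z_i-Z_i^T),\qquad L=\partial-D\Delta_h .$$

For grid data $y_0$ and $y_d$, the implicit Euler scheme reads $Ly=u+\hat y_0$, where $\hat y_0$ equals $y_0/\Delta t$ on the first time level and zero elsewhere. With $u_d:=Ly_d-\hat y_0$, we have $y-y_d=L^{-1}(u-u_d)$. The discrete problem is

$$\min\ J_h(u):=h^n\Delta t\Big(\tfrac12\|L^{-1}(u-u_d)\|^2+\sum_zf_z(u_z)\Big),\qquad u_z\in K_z .\tag{2}$$

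We allow the non-empty compact sets $K_z\subset[-M,M]$ and the lower semi-continuous functions $f_z:K_z\to\mathbb R$ to depend on $z$. This covers, for example, controls that act on a part of the domain. The minimum in (2) is attained.

**Lemma 2.1.** *For all $y\in X$, we have*

$$\|\partial y\|^2+\|D\Delta_hy\|^2\le\|Ly\|^2,\qquad\|\partial^Ty\|^2+\|D\Delta_hy\|^2\le\|L^Ty\|^2 .$$

*Moreover, $\|L^{-1}\|\le T$ and $\|L^{-1}\partial\|\le1$.*

*Proof.* The operator $-\Delta_h$ is positive definite and commutes with $\partial$, and $\partial+\partial^T\ge0$. Hence the mixed terms in $\|Ly\|^2$ and $\|L^Ty\|^2$ are non-negative. The remaining claims follow from $\partial^{-1}=\Delta t\sum_{i<N_t}Z_0^i$ and $L^{-1}\partial=\partial L^{-1}$. □

The part of the Hamiltonian that depends on the control, and its minimum, are

$$H_z(w,r)=f_z(w)+rw,\qquad H_z^*(r)=\min_{w\in K_z}H_z(w,r).$$

We denote a minimiser by $w_z(r)$. The function $H_z^*$ is concave and $M$-Lipschitz, and $w_z(r)$ is a supergradient at $r$. In particular, $w_z$ is non-increasing.

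An *operation* is an exact arithmetic operation, a comparison, a square root, an exponential, a memory access, or an evaluation of $w_z(r)$ and $H^*_z(r)$. The last of these is the pointwise step of the SQH method with zero weight, and it is our only access to $f_z$ and $K_z$. For the examples in [3], it is a finite case distinction.

We fix a tolerance $\kappa\in(0,1]$ and an integer $\Lambda\ge\Lambda_0$ such that

$$\max\big\{N_{gp},\ \kappa^{-1},\ M,\ \max|y_0|,\ \max|y_d|,\ a^{\pm1},\ D^{\pm1},\ T^{\pm1}\big\}\le e^{\Lambda}.\tag{3}$$

The letters $c,C$ denote positive constants that depend only on $n$, and $\Lambda_0=\Lambda_0(n)$ is sufficiently large. We call an error *negligible* if it is at most $e^{-c\Lambda^2}$. It remains negligible after multiplication by $e^{C\Lambda}$.

## 3 The Pontryagin maximum principle

In this section, we show that an approximate solution of a convexified PMP condition yields a nearly optimal control for (2). For $p\in X$, we define

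$$\Psi_h(p)=h^n\Delta t\Big(\sum_zH_z^*(p_z)-\tfrac12\|L^Tp\|^2-\langle p,u_d\rangle\Big),\qquad u(p)=u_d+LL^Tp .$$

Thus $u(p)$ is the control whose adjoint variable is $p$. It need not be admissible.

**Lemma 3.1.** *For every admissible $u$ and every $p\in X$, we have*

$$J_h(u)-\Psi_h(p)=h^n\Delta t\Big(\sum_z\big[H_z(u_z,p_z)-H^*_z(p_z)\big]+\tfrac12\|L^{-1}(u-u(p))\|^2\Big).$$

*In particular, $\Psi_h(p)\le\min J_h$.*

*Proof.* For every $u\in X$, we have

$$\tfrac12\|L^{-1}(u-u(p))\|^2=\tfrac12\|L^{-1}(u-u_d)\|^2-\langle p,u-u_d\rangle+\tfrac12\|L^Tp\|^2.\tag{4}$$

Inserting this identity gives the claim. □

We set $\delta=\kappa/\big((1+|Q|)(1+2M+T^2)\big)$, so that $e^{-C\Lambda}\le\delta\le1$. Our aim is to find $p$ with

$$w_z(p_z+\delta)-\delta\ \le\ u(p)_z\ \le\ w_z(p_z-\delta)+\delta\qquad\text{for all }z\in Q_h.\tag{5}$$

**Theorem 3.1.** *If $p$ satisfies (5), then $CN_{gp}$ operations yield an admissible $u$ such that*

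$$H_z(u_z,p_z)\le H_z^*(p_z)+\kappa\quad\text{for all }z,\qquad J_h(u)\le\Psi_h(p)+\kappa+|Q|M^2\Delta t^2.\tag{6}$$

*If all $K_z$ are intervals and all $f_z$ are convex, the term $|Q|M^2\Delta t^2$ can be omitted.*

*Proof.* Let $w_z^\pm=w_z(p_z\mp\delta)$. Then $w_z^-\le w_z^+$ and

$$H_z(w_z^\pm,p_z)\le H^*_z(p_z)+2M\delta.\tag{7}$$

Let $\bar u_z$ be the projection of $u(p)_z$ onto $[w_z^-,w_z^+]$. By (5) and Lemma 2.1, we have $\|L^{-1}(\bar u-u(p))\|\le T\delta N_{gp}^{1/2}$. In the convex case, $\bar u$ is admissible and also satisfies (7). Then $u=\bar u$ has the required properties by Lemma 3.1 and $h^n\Delta tN_{gp}\le|Q|$.

In the general case, we run through the time levels $i$ at each spatial node. Starting with $e^0=0$, we choose $u^i\in\{w^-,w^+\}$ such that $e^i=e^{i-1}+u^i-\bar u^i$ has the smaller modulus. The two candidates for $e^i$ enclose $e^{i-1}$ and differ by at most $2M$. By induction, $|e^i|\le M$. Since $u-\bar u=\Delta t\,\partial e$, Lemma 2.1 gives $\|L^{-1}(u-\bar u)\|\le M\Delta t\,N_{gp}^{1/2}$. Lemma 3.1 and (7) now imply

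$$J_h(u)-\Psi_h(p)\le|Q|\big(2M\delta+T^2\delta^2+M^2\Delta t^2\big),$$

and (6) follows from the choice of $\delta$. □

The order $\Delta t^2$ in (6) cannot be improved in general. Let $K_z=\{-1,1\}$, $f_z=0$, $u_d=0$ and $D\Delta t\le h^2$. Then $\Psi_h\le0$, whereas $\|L\|\le C/\Delta t$ gives $\min J_h\ge c|Q|\Delta t^2$.

## 4 A multigrid scheme with pointwise updates

This section is concerned with the linear system

$$Ap=b,\qquad A=LL^T+V,$$

where $V\ge0$ is an arbitrary diagonal matrix. No constant below depends on $V$.

Let $\lambda_j=4^{-j}\max\{D/h^2,1/\Delta t\}$. Let $l_j$ and $m_j$ be the smallest numbers in $\{1,2,4,\dots\}$ with

$$\frac{D}{(l_jh)^2}\le\lambda_j,\qquad\frac1{m_j\Delta t}\le\lambda_j.\tag{8}$$

On level $j$, we partition $Q_h$ into *blocks* with $l_j$ points in each space direction and $m_j$ points in time. The last block in each direction may be shorter. The blocks of level $0$ are the grid points. Each block of level $j+1$ is the *parent* of at most $2^{n+2}$ blocks of level $j$, its *children*. Let $j_*\ge1$ be the first positive level with a single block. By (3), we have $j_*\le C\Lambda$ and $\lambda_j^{\pm1}\le e^{C\Lambda}$ for $j\le j_*$.

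The distance of two blocks of one level is the maximum-norm distance of their indices in $\mathbb Z^{n+1}$. Passing to parents does not increase it. Let $X_j\subset X$ be the space of functions that are constant on the blocks of level $j$, and let $\Pi_j$ be the orthogonal projection onto $X_j$. Coefficients and matrix entries refer to the orthonormal basis $e_B=|B|^{-1/2}\chi_B$.

**Lemma 4.1.** *For all $p\in X$ and all $j$, we have $\lambda_j^2\|p\|^2\le2\lambda_j^2\|\Pi_jp\|^2+24\|L^Tp\|^2$.*

*Proof.* On a path with $k$ points, the Poincaré inequality holds with constant $(k-1)^2$, and on a product of paths the contributions of the directions add up. The minimality in (8) gives $(l_j-1)^2h^2\le4D/\lambda_j$ and $(m_j-1)\Delta t\le2/\lambda_j$. With Lemma 2.1, we obtain

$$\|p-\Pi_jp\|^2\le\frac4{\lambda_j}\langle-D\Delta_hp,p\rangle+\frac4{\lambda_j^2}\|\partial^Tp\|^2\le\frac12\|p\|^2+\frac{12}{\lambda_j^2}\|L^Tp\|^2 .$$

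Adding $\|\Pi_jp\|^2$ proves the claim. □

Next, we recall three identities. Let $\mathcal A$ be a positive definite operator, let $\Pi$ be the orthogonal projection onto a subspace, and let $\eta>0$. Put $G=\mathcal A+\eta\Pi$, and define $\mathcal A'=(\eta^{-1}I+\Pi\mathcal A^{-1})^{-1}$ on the subspace. Two applications of the Woodbury formula give

$$\mathcal A'=\eta I-\eta^2\Pi G^{-1},\qquad\mathcal A^{-1}=G^{-1}+\eta^2G^{-1}(\mathcal A')^{-1}\Pi G^{-1}.\tag{9}$$

For $q$ in the subspace, the first formula implies

$$\langle\mathcal A'q,q\rangle=\min_p\big(\langle\mathcal Ap,p\rangle+\eta\|q-\Pi p\|^2\big).\tag{10}$$

We define the coarse-grid operators by

$$A_0=A,\qquad A_j=(\lambda_j^{-2}I+\Pi_jA^{-1})^{-1}\ \text{ on }X_j\quad(j\ge1).$$

With $\eta_0=\lambda_0^2/16$ and $\eta_j=\lambda_j^2/15$ for $j\ge1$, we have $A_{j+1}^{-1}=\eta_j^{-1}I+\Pi_{j+1}A_j^{-1}$. Hence (9) links consecutive levels through the operators

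$$G_j=A_j+\eta_j\Pi_{j+1}\quad\text{on }X_j.$$

Finally, let $C_1=(4n+2)^2+1$, $W_0=V+C_1\lambda_0^2I$, and $W_j=C_1\lambda_j^2I$ for $j\ge1$.

**Lemma 4.2.** *The following estimates hold.*

*(a) $cW_j\le G_j\le W_j$ for $0\le j<j_*$.*

*(b) $|\langle A_je_B,e_{B'}\rangle|\le C\lambda_j^2e^{-c\,\mathrm{dist}(B,B')}$ for all blocks $B,B'$ of level $j\ge1$.*

*Proof.* (a) The upper bounds follow from $\|L\|\le(4n+2)\lambda_0$, from $\eta_j\le\lambda_j^2$, and from $A_j\le\lambda_j^2I$ for $j\ge1$. For $j=0$, the lower bound follows from Lemma 4.1 on level $1$. For $j\ge1$ and $q\in X_j$, formula (10) provides $p\in X$ with

$$\langle G_jq,q\rangle\ge\|L^Tp\|^2+\lambda_{j+1}^2\big(\|q-\Pi_jp\|^2+\|\Pi_{j+1}q\|^2\big).$$

Since $\|\Pi_{j+1}p\|\le\|q-\Pi_jp\|+\|\Pi_{j+1}q\|$, Lemma 4.1 on level $j+1$ shows that the right-hand side is at least $c\lambda_j^2\|p\|^2$. The claim follows from $\|q\|\le\|q-\Pi_jp\|+\|p\|$.

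(b) Write $\lambda=\lambda_j$ and $\|p\|_\lambda^2=\|L^Tp\|^2+\lambda^2\|p\|^2$. Fix a direction $i$, and let $k\in\{l_j,m_j\}$ be the block length in this direction. For $|\beta|\le1$, let $\Theta$ be multiplication by $e^{\beta\iota/k}$, where $\iota$ is the grid index in direction $i$. Conjugation by $\Theta$ multiplies $Z_i$ by $e^{\beta/k}$ and $Z_i^T$ by $e^{-\beta/k}$, and it leaves $V$ unchanged. We claim that

$$\|(\Theta^{\pm1}L^T\Theta^{\mp1}-L^T)p\|\le C|\beta|\,\|p\|_\lambda.\tag{11}$$

For $i=0$, the operator in (11) has norm at most $C|\beta|/(m_j\Delta t)\le C|\beta|\lambda$. For $i\ge1$, it equals

$$\frac D{h^2}\Big(\big(1-\cosh\tfrac\beta k\big)(Z_i+Z_i^T)\mp\sinh\tfrac\beta k\,(Z_i-Z_i^T)\Big).$$

In this case, (11) follows from (8) and

$$\frac D{h^2}\|(Z_i-Z_i^T)p\|^2\le4\langle-D\Delta_hp,p\rangle\le4\|L^Tp\|\,\|p\|.$$

The exponent of $\Theta$ varies by at most $|\beta|$ on a block, so $\|\Theta\Pi_j\Theta^{-1}-\Pi_j\|\le C|\beta|$. Furthermore,

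$$\langle\Theta LL^T\Theta^{-1}p,p\rangle=\langle\Theta L^T\Theta^{-1}p,\ \Theta^{-1}L^T\Theta p\rangle .$$

Using (11), $V\ge0$ and Lemma 4.1, we obtain

$$\langle\Theta(A+\lambda^2\Pi_j)\Theta^{-1}p,p\rangle\ge\big(\tfrac1{25}-C|\beta|\big)\|p\|_\lambda^2\ge\tfrac1{50}\lambda^2\|p\|^2,$$

if $|\beta|$ is a sufficiently small constant. Consequently,

$$|\langle(A+\lambda^2\Pi_j)^{-1}e_B,e_{B'}\rangle|\le50\lambda^{-2}\|\Theta e_B\|\,\|\Theta^{-1}e_{B'}\|.$$

For a suitable direction and sign of $\beta$, the product of the two norms is at most $e^{-|\beta|(\mathrm{dist}(B,B')-1)}$. The first formula in (9), with $\mathcal A=A$, $\Pi=\Pi_j$ and $\eta=\lambda^2$, completes the proof. □

By (a), the operator $G_j$ can be inverted by damped Jacobi iterations. By (b), the coarse-grid operators can be truncated. This leads to the following V-cycle, in which $\rho=\Lambda^2$.

**Algorithm 4.1 (V-cycle).**

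1. *Set $\tilde A_0=A$ and $b_0=b$.*
2. *For $j=0,\dots,j_*-1$, set*
$$\tilde G_j=\tilde A_j+\eta_j\Pi_{j+1},\qquad S_j=\sum_{k=0}^{\rho-1}(I-W_j^{-1}\tilde G_j)^kW_j^{-1},\qquad b_{j+1}=\eta_j\Pi_{j+1}S_jb_j .$$
*Obtain $\tilde A_{j+1}$ from the operator $\eta_jI-\eta_j^2\Pi_{j+1}S_j$ on $X_{j+1}$ by deleting all entries between blocks at distance greater than $\rho$.*
3. *Set $p_{j_*}=\tilde A_{j_*}^{-1}b_{j_*}$, and $p_j=S_j(b_j+\eta_jp_{j+1})$ for $j=j_*-1,\dots,0$.*
4. *Return $\tilde p=p_0$.*

**Lemma 4.3.** *Algorithm 4.1 is well defined, and $\|\tilde p-A^{-1}b\|\le e^{-c\Lambda^2}\|b\|$.*

*Proof.* The operators $\tilde A_j$ and $S_j$ are symmetric. Let $\zeta_j=\lambda_j^{-2}\|\tilde A_j-A_j\|$, so that $\zeta_0=0$. As long as $\zeta_j$ is below a small constant, Lemma 4.2(a) gives $\|I-W_j^{-1/2}\tilde G_jW_j^{-1/2}\|\le1-c$. Therefore

$$\lambda_j^2\|S_j-G_j^{-1}\|\le C(\zeta_j+e^{-c\rho}),\qquad\eta_j\|S_j\|\le C.\tag{12}$$

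By the Schur test, truncation increases the norm of an operator by at most the factor $(2\rho+1)^{n+1}$. By Lemma 4.2(b), it changes $A_{j+1}$ by at most $C\lambda_j^2e^{-c\rho}$. The first formula in (9) thus gives

$$\zeta_{j+1}\le C\rho^{n+1}(\zeta_j+e^{-c\rho}).$$

By induction, $\zeta_j\le\exp(C\Lambda\log\Lambda-c\Lambda^2)$ for all $j\le j_*$, which is negligible.

Let $Y_j$ be the linear map $b_j\mapsto p_j$. We have $\|A_j^{-1}\|\le\lambda_j^{-2}+T^2\le e^{C\Lambda}$. Hence the number $\tilde A_{j_*}$ is positive, and $\|Y_{j_*}-A_{j_*}^{-1}\|$ is negligible. We compare

$$Y_j=S_j+\eta_j^2S_jY_{j+1}\Pi_{j+1}S_j$$

with the second formula in (9). By (12), we obtain $\|Y_j-A_j^{-1}\|\le C\|Y_{j+1}-A_{j+1}^{-1}\|+e^{-c\Lambda^2}$. Since $C^{j_*}\le e^{C\Lambda}$, the claim follows. □

A change of $V$ at one point changes $\tilde p$ everywhere. The next theorem shows that we can nevertheless work with $\tilde p$ without recomputing it.

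**Theorem 4.1.** *After a set-up of at most $N_{gp}\Lambda^C$ operations, the following tasks can be performed any number of times and in any order. Here $\tilde p$ is the result of Algorithm 4.1 for the current $V\ge0$ and $b$.*

*(i) Change $V_z$ and $b_z$ at one grid point, in $\Lambda^C$ operations.*

*(ii) Evaluate $\tilde p_z$ at one grid point, in $\Lambda^C$ operations.*

*(iii) Given $t>0$, list all $z$ with $V_z\tilde p_z^2\ge t$, in $\Lambda^C\big(1+\sum_z\min\{1,V_z\tilde p_z^2/t\}\big)$ operations.*

*Proof.* The entries of $\tilde G_j$ vanish beyond distance $\rho$, and those of $S_j$ vanish beyond distance $\rho^2$. For a block $B$ of level $j$, let $\mathcal N(B)$ be the set of blocks of level $j$ within distance $j\rho^2$ of $B$. It has at most $\Lambda^C$ elements. By Step 3, the coefficients of $p_j$ on $\mathcal N(B)$ are affine functions of the coefficients of $p_{j+1}$ on $\mathcal N(\hat B)$, where $\hat B$ is the parent of $B$.

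We define quadratic polynomials $P_B$ in the variables indexed by $\mathcal N(B)$. On level $0$, we set $P_{\{z\}}(q)=V_zq_z^2$. For a block $\hat B$ of level $j+1$, we set

$$P_{\hat B}(q)=\sum_{B\text{ child of }\hat B}P_B\big(S_j(b_j+\eta_jq)\big).$$

By induction, every block $B$ of level $j$ satisfies

$$P_B(p_j)=\sum_{z\in B}V_z\tilde p_z^2.\tag{13}$$

We store $V$ and, for each block, its rows of $\tilde A_j$ and $S_j$, its coefficient of $b_j$, and the coefficients of $P_B$. We do not store the vectors $p_j$.

The row of $\tilde A_j$, the coefficient of $b_j$ and the polynomial $P_B$ are computed from the data of level $j-1$ within distance $Cj_*\rho^2$ of the children of $B$. The row of $S_j$ is computed from the rows of $\tilde A_j$ and $W_j$ within distance $\rho^2$ of $B$. Each of these computations takes $\Lambda^C$ operations, which proves the bound for the set-up.

It also follows by induction that a change at $z$ affects, on level $j$, only the blocks within distance $C(j+1)j_*\rho^2$ of the block containing $z$. Recomputing their data, level by level, proves (i). The stored data depend only on the current $V$ and $b$, so errors do not accumulate.

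For (ii), we descend from level $j_*$ through the blocks $B\ni z$ and compute $p_j$ on $\mathcal N(B)$.

For (iii), we descend in the same way, and we visit the children of $B$ only if the value (13) is at least $t$. This finds all required points. A block whose children are visited satisfies $\sum_{z\in B}\min\{1,V_z\tilde p_z^2/t\}\ge1$. Since the blocks of one level are disjoint, the bound follows. □

## 5 A sequential quadratic Hamiltonian scheme with pointwise weights

In this section, we compute a solution of (5) by following a family of smoothed problems with a parameter $\mu$. We use the constants

$$\tau=\Lambda^{-9},\qquad\theta=2\Lambda^{-5},\qquad R=1+T^2\big(MN_{gp}^{1/2}+\|u_d\|\big)+TN_{gp}^{1/2},$$

$$U=1+\|u_d\|+C_1\lambda_0^2\big(T^2\|u_d\|+2RN_{gp}^{1/2}\big),\qquad\mu_0=2RU/\tau .$$

Throughout, $\delta^2/(2\Lambda)\le\mu\le\mu_0$. By (3), the numbers $R$, $U$ and $\mu^{\pm1}$ are at most $e^{C\Lambda}$.

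For $v\in\mathbb R$, we define

$$F_z(v)=\mu\log\int_{-R}^R\exp\Big(\frac{H_z^*(r)-rv}\mu\Big)\,dr .$$

This is a smooth substitute for the convex envelope of $f_z$. We omit the index $z$ when it is fixed. The normalised integrand, extended by zero, is a log-concave probability density $\varphi$. Let $\bar r$ be its mean, let $\sigma$ be its standard deviation, and put $\omega(v)=\sigma/\mu$. Then

$$F'(v)=-\bar r,\qquad F''(v)=\sigma^2/\mu=\mu\,\omega(v)^2 .$$

**Lemma 5.1.** *The following statements hold.*

*(a) $c\min\{R,\mu/(M+|v|)\}\le\sigma\le R$, and $|\mu\,\partial_\mu\bar r|+|\mu\,\partial_\mu\sigma|\le C\sigma$.*

*(b) Let $t=\omega(v)|w-v|$. Then $(F'(w)-F'(v))(w-v)\ge c\mu\min\{t^2,t\}$. If $t\le c$, then also*

$$|\omega(w)/\omega(v)-1|\le Ct,\qquad|F'(w)-F'(v)-F''(v)(w-v)|\le Ct^2\mu\,\omega(v).$$

*(c) If $|q+F'(v)|\le c\mu\,\omega(v)$, then $|q|\le R$, and*

$$H^*(r)-rv\le H^*(q)-qv+C\mu\qquad\text{for all }|r|\le R.$$

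*Proof.* Let $\hat\varphi(x)=\sigma\varphi(\bar r+\sigma x)$. By Lemma A.1, we have $\hat\varphi(x)\le Ce^{-c|x|}$ for all $x$, and $\hat\varphi(x)\ge c$ for $|x|\le c$. Under the assumption of (c), this gives $\varphi(q)>0$ and $\varphi(r)\le C\varphi(q)$. Taking logarithms proves (c).

On $[-R,R]$, the function $\log\varphi$ is Lipschitz with constant $(M+|v|)/\mu$. Hence $\varphi\ge e^{-1}\max\varphi\ge c/\sigma$ on an interval of length $\min\{R,\mu/(M+|v|)\}$. This gives the lower bound for $\sigma$, and the upper bound is clear. Differentiation yields

$$\mu\,\partial_\mu\bar r=-\sigma\int x\,\hat\varphi\log\hat\varphi\,dx,\qquad\mu\,\partial_\mu\sigma^2=-\sigma^2\int(x^2-1)\,\hat\varphi\log\hat\varphi\,dx .$$

Both integrals are bounded, because $\hat\varphi|\log\hat\varphi|\le C\hat\varphi^{1/2}$. This proves (a).

Finally, $F'''=-\mu\omega^3\int x^3\hat\varphi\,dx$. Thus $|F'''|\le C\mu\omega^3$, and $1/\omega$ is Lipschitz with constant $C$. The two estimates for $t\le c$ follow from this and Taylor's formula. Moreover, $F''\ge\mu\omega(v)^2/4$ within distance $c/\omega(v)$ of $v$, and $F''>0$ everywhere. This gives the first estimate in (b). □

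We call a triple $(v,\xi,\epsilon)$ a *$\mu$-model* at $z$ if

$$|v|\le U+1,\qquad|\xi-F_z'(v)|\le C_2\theta^2\mu\,\omega_z(v),\qquad|2\epsilon/F_z''(v)-1|\le C_2\theta^2 .$$

The constant $C_2$ is fixed by the next lemma. By Lemma 5.1(a), every model satisfies $|\xi|\le2R$ and $\epsilon^{\pm1}\le e^{C\Lambda}$.

**Lemma 5.2.** *There is a constant $C_2$ with the following property. Given $|v|\le U+1$ and $\mu$, one can compute in $\Lambda^C$ operations a triple $(v,\xi,\epsilon)$ that is both a $\mu$-model and a $(1-\theta^2)\mu$-model.*

*Proof.* Let $t_k=e^{-\Lambda^2}(1+\theta^2)^k$. Bisection on the sign of the supergradient $w_z(r)-v$ gives a point $r_0$ within distance $t_0$ of a maximiser of $\varphi$. We define a step function by

$$\phi(r_0\pm t)=\varphi(r_0\pm t_{k+1})\quad\text{for }t_k\le t<t_{k+1},$$

and by $\phi(r_0\pm t)=0$ for $0\le t<t_0$. By monotonicity, we have

$$\varphi(r_0\pm(1+\theta^2)t)\le\phi(r_0\pm t)\le\varphi(r_0\pm t)\qquad\text{for }t\ge t_0.$$

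For $m=0,1,2$, a change of variables therefore gives

$$\int|r-r_0|^m|\varphi-\phi|\,dr\le3\theta^2\int|r-r_0|^m\varphi\,dr+\int_{|r-r_0|\le2t_0}|r-r_0|^m\varphi\,dr\le C\theta^2\sigma^m .$$

Here we used $t_0\le\theta^2\sigma$, and the bounds $|r_0-\bar r|\le C\sigma$ and $\varphi\le C/\sigma$ from Lemma A.1.

Hence the mean $\tilde r$ and the standard deviation $\tilde\sigma$ of $\phi/\int\phi$ differ from $\bar r$ and $\sigma$ by at most $C\theta^2\sigma$. They are computed from at most $\Lambda^C$ values of $H_z^*$, since the normalising factor of $\varphi$ cancels. We set $\xi=-\tilde r$ and $2\epsilon=\tilde\sigma^2/\mu$. This is a $\mu$-model. By Lemma 5.1(a), it is also a $(1-\theta^2)\mu$-model if $C_2$ is large enough. □

A *configuration* consists of one $\mu$-model $(v_z,\xi_z,\epsilon_z)$ at each grid point. It determines a pair $(u,p)$ by

$$u=u(p),\qquad p_z+\xi_z+2\epsilon_z(u_z-v_z)=0\quad\text{for all }z.\tag{14}$$

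Thus $u_z$ minimises the quadratic Hamiltonian $w\mapsto(p_z+\xi_z)w+\epsilon_z(w-v_z)^2$, where $p$ is the adjoint variable of $u$ itself. With $V_z=1/(2\epsilon_z)$, system (14) is equivalent to

$$(LL^T+V)p=b:=v-V\xi-u_d,\qquad u=v-V(p+\xi).\tag{15}$$

We keep (15) in the representation of Theorem 4.1. By Lemma 4.3, any $p_z$ or $u_z$ is then available with negligible error in $\Lambda^C$ operations. In the analysis, $(u,p)$ always denotes the exact solution.

The *deviation* at $z$ is

$$d_z=(2\epsilon_z/\mu)^{1/2}|u_z-v_z|.$$

A configuration is *regular* if $d_z\le\theta$ for all $z$. Consider two configurations with solutions $(u,p)$ and $(u',p')$. They satisfy

$$\langle p'-p,u'-u\rangle=\|L^T(p'-p)\|^2\ge0.\tag{16}$$

If they have the same model at $z$, we define the *displacement* at $z$ as

$$(2\epsilon_z/\mu)^{1/2}|u_z'-u_z|=(V_z/\mu)^{1/2}|p_z'-p_z|.$$

To *refresh* $z$ means to take the computed value of $u_z$ as the new $v_z$, and to replace the model at $z$ by the one from Lemma 5.2. This takes $\Lambda^C$ operations.

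**Lemma 5.3.** *The following statements hold.*

*(a) In a regular configuration, we have $|p_z+F_z'(u_z)|\le C\theta^2\mu\,\omega_z(u_z)$ and $|u_z|\le U$ for all $z$.*

*(b) If $z$ is refreshed in a regular configuration, then the new deviation at $z$ and the displacements at all other points are at most $\tau$.*

*(c) If two regular configurations agree outside a set $E$, then the squares of the displacements outside $E$ sum to at most $C\theta^4|E|$.*

*Proof.* Lemma 5.1(b) shows that every $\mu$-model satisfies

$$|\xi+2\epsilon(w-v)-F'(w)|\le C\theta^2\mu\,\omega(w)\quad\text{whenever }(2\epsilon/\mu)^{1/2}|w-v|\le\theta.\tag{17}$$

For such $w$, the numbers $\omega(w)$ and $(2\epsilon/\mu)^{1/2}$ agree up to a factor $2$.

(a) The first estimate follows from (14) and (17). Lemma 5.1(c) then gives $|p_z|\le R$. Hence $\|u\|\le\|u_d\|+\|L\|^2RN_{gp}^{1/2}\le U$.

(b) We mark the new quantities by primes. By (a), we have $|v_z'|\le U+1$, and $v_z'-u_z$ is negligible. Thus (17) applies at $w=u_z$ to both the old and the new model. The old pair $(u,p)$ therefore satisfies the new system (14), except for a residual at $z$ of size at most $C\theta^2(2\epsilon_z'\mu)^{1/2}$. We subtract the two systems, multiply by $u'-u$ and use (16). This gives

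$$\sum_{\tilde z}\frac{2\epsilon'_{\tilde z}}\mu(u'_{\tilde z}-u_{\tilde z})^2\le C\theta^2\Big(\frac{2\epsilon_z'}\mu\Big)^{1/2}|u_z'-u_z| .$$

Hence the sum is at most $C\theta^4$. The claim follows since $C\theta^2\le\tau/2$.

(c) For $z\in E$, let $t=\max\{\omega_z(u_z),\omega_z(u_z')\}\,|u_z'-u_z|$. By (a) and Lemma 5.1(b), we have

$$-(p_z'-p_z)(u_z'-u_z)\ge\mu\big(c\min\{t^2,t\}-C\theta^2t\big)\ge-C\theta^4\mu .$$

For $z\notin E$, the left-hand side equals $\mu$ times the squared displacement. The sum over all $z$ is non-positive by (16), which proves the claim. □

Part (c) says that refreshing $|E|$ points, however often, displaces far fewer than $|E|$ other points appreciably. The next lemma shows that these points can be found without inspecting the whole grid.

**Lemma 5.4.** *Suppose that $m\ge1$ refreshes lead from one regular configuration to another. Then $m\Lambda^C$ operations yield a set of at most $C\Lambda^{-2}m$ points that contains every point which was not refreshed and whose displacement exceeds $\tau$.*

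*Proof.* Let $E$ be the set of refreshed points. By (15), we have

$$(LL^T+V')(p'-p)=b'-b-(V'-V)p,\tag{18}$$

and the right-hand side vanishes outside $E$. We keep a record of the replaced models. We can therefore restore the old models on $E$, evaluate $p$ on $E$, and return to the new models, all in $m\Lambda^C$ operations.

We also maintain a second copy of the representation of Theorem 4.1, with the current $V$ and with zero right-hand side. We enter the computed right-hand side of (18) into this copy, perform task (iii) with $t=\mu\tau^2/4$, and reset the right-hand side to zero. We remove $E$ from the resulting list.

By Lemma 4.3, the vector used in task (iii) differs negligibly from $p'-p$. Hence the list contains all points outside $E$ with displacement greater than $\tau$, and only points with displacement at least $\tau/4$. By Lemma 5.3(c), it has at most $C\theta^4\tau^{-2}m\le C\Lambda^{-2}m$ elements. For the same reason, the sum in task (iii) is at most $Cm$. □

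The following recursive procedure refreshes a set $E$ with $|E|\le\Lambda^k$ and repairs the disturbance that this causes.

**Algorithm 5.1 (Sweep$(k,E)$).**

1. *If $E$ is empty, return. If $k=0$, refresh the point of $E$ and return.*
2. *Split $E$ into sets $E_1,\dots,E_\Lambda$ with at most $\Lambda^{k-1}$ points each.*
3. *For $i=1,\dots,\Lambda$, call Sweep$(k-1,E_i)$, and compute the set $E_i'$ of Lemma 5.4 for this call. If $E_i$ is empty, so is $E_i'$.*
4. *Call Sweep$(k-1,E_1'\cup\dots\cup E_\Lambda')$.*

**Lemma 5.5.** *Let $0\le k\le\Lambda-1$ and $|E|\le\Lambda^k$. Assume that all deviations are at most $\theta_k:=(2\Lambda-k-1)\Lambda^3\tau$. Then Sweep$(k,E)$ is well defined and has the following properties.*

*(a) All configurations that occur are regular, every point of $E$ is refreshed, and the number of refreshes is at most $(\Lambda+1)^k\le3\Lambda^k$.*

*(b) Every point that is not refreshed has displacement at most $(k+1)\Lambda\tau$.*

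*(c) Every refreshed point has final deviation at most $(k+1)^2\Lambda\tau$.*

*(d) The call takes at most $\Lambda^{k+C}$ operations.*

*Proof.* We prove (a)–(c) by induction on $k$. Since $\theta=2\Lambda^4\tau\ge\theta_0+\tau$, the case $k=0$ follows from Lemma 5.3(b).

Let $k\ge1$. A call of depth $k-1$ leaves each point that it refreshes with deviation at most $\Lambda^3\tau\le\theta_k$. It increases every other deviation by at most $\Lambda^2\tau$. Thus, before each of the $\Lambda+1$ recursive calls, all deviations are at most $\theta_k+\Lambda^3\tau=\theta_{k-1}$. Moreover, Lemma 5.4 gives

$$|E_1'\cup\dots\cup E_\Lambda'|\le\Lambda\cdot C\Lambda^{-2}\cdot3\Lambda^{k-1}\le\Lambda^{k-1}.$$

Hence the induction hypothesis applies to all recursive calls, and (a) follows.

A point refreshed in Step 4 satisfies (c) by induction. Now let $z$ be a point that is not refreshed in Step 4. Then $z$ lies in none of the sets $E_i'$. Its displacement is thus at most $\tau$ in each call of Step 3 that does not refresh it, and at most $k\Lambda\tau$ in Step 4. If $z$ is never refreshed, this gives (b). Otherwise, we start from the last call that refreshes $z$, and we find that its final deviation is at most

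$$k^2\Lambda\tau+\Lambda\tau+k\Lambda\tau\le(k+1)^2\Lambda\tau .$$

This proves (c).

For (d), there are at most $(\Lambda+1)^{k-i}\le3\Lambda^{k-i}$ calls of depth $i$. Apart from its recursive calls, each takes at most $\Lambda^{i+C}$ operations, by Theorem 4.1 and Lemmas 5.2 and 5.4. Summing over $i$ proves the claim. □

Let $k_*$ be the smallest non-negative integer with $\Lambda^{k_*}\ge N_{gp}$. Then $k_*\le\Lambda-1$ and $\Lambda^{k_*}\le\Lambda N_{gp}$. The complete method is as follows.

**Algorithm 5.2 (Multigrid Hamiltonian method).**

1. *Set $\mu\leftarrow\mu_0$. Compute the models of Lemma 5.2 with $v_z=0$ at all grid points. Set up the two representations of Theorem 4.1.*
2. *While $\mu>\delta^2/\Lambda$, set $\mu\leftarrow(1-\theta^2)\mu$ and call Sweep$(k_*,Q_h)$.*
3. *Evaluate the approximate solution $\tilde p$ of (15) at all grid points.*
4. *Return $\tilde p$ and the control $u^*$ constructed from it in Theorem 3.1.*

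We can now prove our main result.

**Theorem 5.1.** *Consider problem (2) with arbitrary non-empty compact sets $K_z\subset[-M,M]$ and lower semi-continuous costs $f_z$. Let $\kappa\in(0,1]$, and let $\Lambda\ge\Lambda_0(n)$ satisfy (3). Then Algorithm 5.2 terminates after at most $N_{gp}\Lambda^C$ operations, where $C$ depends only on $n$. The control $u^*$ is admissible, it satisfies $H_z(u_z^*,\tilde p_z)\le H_z^*(\tilde p_z)+\kappa$ at every grid point, and*

$$\Psi_h(\tilde p)\ \le\ \min J_h\ \le\ J_h(u^*)\ \le\ \Psi_h(\tilde p)+\kappa+|Q|M^2\Delta t^2 .$$

*If all $K_z$ are intervals and all $f_z$ are convex, the term $|Q|M^2\Delta t^2$ can be omitted.*

*Proof.* After Step 1, system (14) reads

$$\big((LL^T)^{-1}+V^{-1}\big)u=(LL^T)^{-1}u_d-\xi .$$

Hence $\|u\|\le\|L\|^2(T^2\|u_d\|+2RN_{gp}^{1/2})\le U$. Since $(2\epsilon_z/\mu_0)^{1/2}\le2R/\mu_0$, all deviations are at most $\tau$.

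Suppose that, before a pass of Step 2, all deviations are at most $\Lambda^3\tau$ and all models were computed with the current $\mu$. By Lemma 5.2, they remain models when $\mu$ is reduced. The reduction does not change $(u,p)$, so the deviations become at most $2\Lambda^3\tau\le\theta_{k_*}$. By Lemma 5.5, the sweep refreshes every point and ends with deviations at most $\Lambda^3\tau$. Thus the supposition holds before every pass, and the final configuration is regular.

The number of passes is at most $1+\theta^{-2}\log(\mu_0\Lambda/\delta^2)\le C\Lambda^{11}$. The bound on the number of operations follows from Theorem 4.1 and Lemmas 5.2 and 5.5.

It remains to verify (5) for $\tilde p$. Let $(u,p)$ belong to the final configuration. By Lemmas 5.3(a) and 5.1(c), we have

$$H_z^*(r)-ru_z\le H_z^*(p_z)-p_zu_z+C\mu\qquad\text{for all }|r|\le R,\tag{19}$$

where $C\mu\le\delta^2/4$. The choice $r=0$ gives $p_zu_z\le M|p_z|+1$. Therefore

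$$T^{-2}\|p\|^2\le\|L^Tp\|^2=\langle p,u-u_d\rangle\le\big(MN_{gp}^{1/2}+\|u_d\|\big)\|p\|+N_{gp},$$

and hence $\|p\|\le R-1$. We may thus take $r=p_z\pm\delta/2$ in (19). Using $H_z^*(p_z)\le H_z^*(r)+(p_z-r)w_z(r)$, we obtain

$$w_z(p_z+\delta/2)-\delta/2\le u_z\le w_z(p_z-\delta/2)+\delta/2 .$$

The errors $\tilde p-p$ and $u(\tilde p)-u$ are negligible, so they are smaller than $\delta/2$ at every point. Since $w_z$ is non-increasing, $\tilde p$ satisfies (5). Lemma 3.1 and Theorem 3.1 complete the proof. □

We remark that $\tilde p$ is the adjoint variable of $u(\tilde p)$, and not that of the rounded control $u^*$. Its role is to provide the computable lower bound $\Psi_h(\tilde p)$.

Finally, we return to problem (1), without assuming that it has a solution. To a grid point $(x,t)$ we assign the cell $(x+(-h/2,h/2)^n)\times(t-\Delta t,t]$. Up to a null set, the cells cover $Q$ except for a lateral boundary layer $\Sigma$.

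**Theorem 5.2.** *Let $y_0\in H_0^1(\Omega)$ and $y_d\in L^2(Q)$. Apply Algorithm 5.2 with their cell averages as grid data, with $f_z=f$, $K_z=K_U$, $\kappa=\min\{1,h\}$, and with the smallest permitted $\Lambda$. Extend $u^*$ as a constant on each cell, and by a minimiser of $f$ over $K_U$ on $\Sigma$. Then*

$$J(u^*)\le\inf J+C_*(h+\Delta t),$$

*and at most $C_*N_{gp}(2+\log N_{gp})^C$ operations are used. The constant $C_*$ depends only on $n$, $a$, $T$, $D$, $M$, $\|y_0\|_{H^1(\Omega)}$ and $\|y_d\|_{L^2(Q)}$.*

*Proof.* The cell averages satisfy (3) with $\Lambda\le C_*(2+\log N_{gp})$, which gives the operation count. We identify grid functions with cellwise constant functions that vanish on $\Sigma$. Let $\mathcal P$ be the $L^2(Q)$-projection onto them, and put

$$J_0=\tfrac12\|y_d-\mathcal Py_d\|_{L^2(Q)}^2+|\Sigma|\min_{K_U}f.$$

Let $u$ be admissible for (1), with state $y$, and let $y_h$ be the discrete state of $\mathcal Pu$. By Lemma A.2 and orthogonality, we have

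$$\Big|\,\|y-y_d\|_{L^2(Q)}^2-\|y_h-\mathcal Py_d\|_{L^2(Q)}^2-\|y_d-\mathcal Py_d\|_{L^2(Q)}^2\Big|\le C_*(h+\Delta t).$$

For $u=u^*$, this gives $J(u^*)\le J_h(u^*)+J_0+C_*(h+\Delta t)$. For arbitrary $u$, we use $f(u)\ge H_z^*(\tilde p_z)-\tilde p_zu$ on the cell of $z$, together with (4) for $\mathcal Pu$. This gives $J(u)\ge\Psi_h(\tilde p)+J_0-C_*(h+\Delta t)$. The claim follows from Theorem 5.1. □

## 6 Conclusion

It was shown that discretised tracking problems for the heat equation on a cube, with arbitrary lower semi-continuous control costs, can be solved in almost linear time up to a certified global error $\kappa+O(\Delta t^2)$. The operation count assumes exact real arithmetic and pointwise minimisation of the Hamiltonian at unit cost. It is optimal up to logarithmic factors, since the control has $N_{gp}$ entries.

The parameters were chosen to keep the proofs short. The resulting power of the logarithm is large, the method has not been implemented, and no claim is made about the original SQH iteration. The analysis uses the linearity of the state equation and the observation of the state on all of $Q$. State constraints, partial observation and a practical version of the scheme remain open.

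## Appendix

### A.1 Log-concave densities

The following bounds are well known; see, e.g., [12]. We include a short proof.

**Lemma A.1.** *Let $\varphi$ be a log-concave probability density on $\mathbb R$ with maximiser $r^*$, mean $\bar r$ and standard deviation $\sigma$. Then $|r^*-\bar r|\le C\sigma$. Moreover, $\sigma\varphi(\bar r+\sigma x)\le Ce^{-c|x|}$ for all $x$, and $\sigma\varphi(\bar r+\sigma x)\ge c$ for $|x|\le c$.*

*Proof.* By an affine change of variables, we may assume $r^*=0$ and $\varphi(0)=1$. Monotonicity on both half-lines gives $\varphi(\pm e)\le1/e$. Log-concavity then gives $\varphi(r)\le e^{1-|r|/e}$. Hence $|\bar r|\le C$ and $\sigma\le C$. Since $\varphi\le1$, we have $\sigma\ge\int|r-\bar r|\varphi\,dr\ge1/4$. This proves the first two claims, and it shows that $\int(r-\bar r)_+\varphi\,dr\ge1/8$.

Let $|r_0-\bar r|\le1/16$. By symmetry, we may assume $r_0\ge0$. Then

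$$\frac1{16}\le\int_{r_0}^\infty(r-r_0)\varphi\,dr\le\varphi(r_0)^{1/2}\int_0^\infty r\,\varphi^{1/2}dr\le C\varphi(r_0)^{1/2},$$

which proves the last claim. □

### A.2 An error estimate for the state

We use the notation of Theorem 5.2 and its proof. The argument follows the standard technique of discrete solution operators; see [18].

**Lemma A.2.** *If $|u|\le M$, then $\|y-y_h\|_{L^2(Q)}\le C_*(h+\Delta t)$.*

*Proof.* We write $\mathcal P=\mathcal P_x\mathcal P_t$ with the projections in space and time. On $L^2(\Omega)$, let $\mathcal T=(-D\Delta)^{-1}$ and $\mathcal T_h=(-D\Delta_h)^{-1}\mathcal P_x$. Both operators are symmetric and non-negative. The Poincaré inequality on the cells and on the boundary layer gives

$$\|\mathcal T(I-\mathcal P_x)\|=\|(I-\mathcal P_x)\mathcal T\|\le C_*h .$$

Consider the functions $\psi_k=\prod_i\sin(\pi k_ix_i/a)$ with $1\le k_i<N$. Their projections $\mathcal P_x\psi_k$ form an orthogonal basis of the spatial grid functions, and $\|\mathcal P_x\psi_k\|\ge c\|\psi_k\|$. The functions $\psi_k$ and $\mathcal P_x\psi_k$ are eigenfunctions of $-D\Delta$ and $-D\Delta_h$, with eigenvalues $D\pi^2|k|^2/a^2$ and $4Dh^{-2}\sum_i\sin^2(\pi k_ih/(2a))$. The reciprocals of these numbers differ by at most $C_*h^2$.

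Given $\psi\in L^2(\Omega)$ of unit norm, choose $\psi'$ in the span of the $\psi_k$ with $\mathcal P_x\psi'=\mathcal P_x\psi$. Then $\|\psi'\|\le C$, and

$$\mathcal T_h\psi=\mathcal T_h\psi'=\mathcal P_x\mathcal T\psi'+O(h^2)=\mathcal T\psi'+O(h)=\mathcal T\psi+O(h).$$

Thus $\|\mathcal T_h-\mathcal T\|\le C_*h$.

Since $y_0\in H_0^1(\Omega)$, we have $\|y'\|_{L^2(Q)}\le C_*$ and $y=\mathcal T(u-y')$. Let $\bar y$ equal $y(i\Delta t)$ on the $i$-th time step, and let $e=y_h-\bar y$, with $e^0=\mathcal P_xy_0-y_0$. We average the equation for $y$ over the time steps and compare it with the discrete equation. On the $i$-th step, this gives

$$\mathcal T_h\frac{e^i-e^{i-1}}{\Delta t}+e^i=(\mathcal T_h-\mathcal T)\mathcal P_t(u-y')+\mathcal P_ty-\bar y .$$

We multiply by $e^i$ and sum over $i$. The first term contributes a non-negative amount, because $\mathcal T_he^0=0$. Since $\|y-\bar y\|_{L^2(Q)}\le\Delta t\,\|y'\|_{L^2(Q)}$, we obtain $\|e\|_{L^2(Q)}\le C_*(h+\Delta t)$, and the claim follows. □
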